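\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Ass}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}[Lem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Exa}[Lem]{Example}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\hd}{\widehat d}
\newcommand{\sP}{\overline\Psi}
\newcommand{\md}{\,\mathrm d}
\newcommand{\dif}{\mathrm{dif}}

\begin{document}
\title[Draw-down policies with finitely many de Finetti arcs]{Worst-case guarantees for draw-down policies with finitely many de Finetti arcs, for spectrally negative Markov processes under an area constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that dividends are paid at a barrier until a generalized draw-down time, and that the area under the draw-down function may not exceed $K$. Avram and Goreac showed that for spectrally negative L\'evy processes, de Finetti's constant ruin level is then optimal. We ask how much of this survives for spectrally negative Markov processes with a continuous excursion rate. Fixing the initial draw-down $d_0$, we compare the optimum with the best policy whose ruin level is constant on at most $n$ intervals and rises in step with the maximum elsewhere.

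Such policies secure a positive fraction of the optimum, uniformly over the processes, if and only if $n\ge N:=\lceil K/d_0^2\rceil$. When $N=1$, the best possible fraction is exactly $1/e$, for every $n\ge1$. For every $N$, its limit as $n\to\infty$ lies between $1/(e(N+3\log N))$ and $1/(e(N-\log N))$.

For diffusions the threshold is the same, but the worst relative loss has the exact order $\min(1,N^2/n)$. As a by-product we obtain diffusions for which de Finetti's solution is beaten by an arbitrarily large factor, which answers a question left open by Avram and Goreac.
\end{abstract}
\maketitle

\tableofcontents

\section{A brief review of draw-down stopping in de Finetti's problem}\label{s:r}

{\bf Dividends until ruin, or until a draw-down}. In de Finetti's barrier problem \cite{deF}, a company pays out all its surplus above a level $b$, until the surplus $X_t$ falls below a fixed ruin level. One may instead let the ruin level rise with the running maximum $\overline X_t$, and stop at the generalized draw-down time
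$$\tau_d=\inf\{t\ge0: X_t<\hd(\overline X_t)\},\qquad \hd(z):=z-d(z).$$
Here $d(z)$ is the draw-down, or regret, tolerated when the maximum equals $z$. These times go back to Lehoczky \cite{Leh} and Az\'ema and Yor \cite{AY}. For L\'evy processes and a prescribed function $d$, dividends until $\tau_d$ were studied in \cite{AVZ} (affine $d$) and \cite{WZ}.

{\bf First passage for spectrally negative Markov processes}. Let $X$ be a c\`adl\`ag, time homogeneous strong Markov process on $\mathbb R$ without positive jumps, and fix a discount rate $q>0$. Put $T_{b,+}=\inf\{t\ge0:X_t\ge b\}$, $T_{y,-}=\inf\{t\ge0:X_t<y\}$ and
$$\sP(x,b;y)=E_x\big[e^{-qT_{b,+}};\,T_{b,+}<T_{y,-}\big].$$
Landriault, Li and Zhang \cite{LLZ} and Avram, Li and Li \cite{ALL} reduced draw-down problems to differential versions of such exit quantities; see also \cite{AGV}. We need only one of them, the excursion rate $\nu=\nu_q$.

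\begin{Ass}\label{A}
There is a continuous function $\nu:\{(x,y):y<x\}\to(0,\infty)$ such that
$$\sP(x,b;y)=\exp\Big(-\int_x^b\nu(z,y)\md z\Big),\qquad y<x\le b .$$
\end{Ass}

Since $\sP$ is nonincreasing in $y$, the rate $\nu(x,y)$ is nondecreasing in $y$.

By a diffusion we mean a solution of $\mathrm dX=\mu(X)\md t+\sigma(X)\md B$ with Lipschitz coefficients and $\sigma>0$. Diffusions satisfy Assumption \ref{A}, with
\begin{equation}\label{nudif}
\nu(x,y)=\frac{\varphi_-'(x)}{\varphi_-(x)}+\frac{S'(x)}{S(x)-S(y)},\qquad S=\frac{\varphi_+}{\varphi_-},
\end{equation}
where $\varphi_+$ and $\varphi_-$ are the increasing and decreasing positive $q$-harmonic functions \cite[Sec.~4.2]{ALL}.

{\bf Optimizing the draw-down function}. Avram and Goreac \cite{AG} proposed to choose both $b$ and $d$, subject to $0\le d'\le1$ and to the area constraint $\int_a^bd\le K$, where $a=X_0$. Pontryagin's principle leaves three types of arcs: a constant ruin level ($d'=1$), a constant regret ($d'=0$), and singular arcs. They showed that in the L\'evy case a single arc of the first type is optimal \cite[Lem.~12]{AG}. For diffusions, they left open whether this classic solution can be improved.

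{\bf Simple versus optimal policies}. We determine how far the L\'evy result extends. Fix $d(a)=d_0$ and put
$$N=\lceil K/d_0^2\rceil .$$
Consider bang-bang policies with at most $n$ arcs of the first type. Let $c_n$ be the largest fraction of the optimum that they secure for every process satisfying Assumption \ref{A}, and let $c_n^\dif$ be the same quantity for diffusions. We prove the following.
\begin{enumerate}
\item $c_n>0$ if and only if $n\ge N$, and the same holds for $c_n^\dif$.
\item If $K\le d_0^2$, then $c_n=1/e$ for every $n\ge1$.
\item For every $K$,
$$\frac1{e(N+3\log N)}\le\lim_{n\to\infty}c_n\le\frac1{e(N-\log N)} .$$
\item For $n\ge1$, $1-c_n^\dif$ equals $\min(1,N^2/n)$ up to absolute constant factors.
\end{enumerate}
Thus a bounded number of switches always secures a fixed share of the optimum. Further switches bring the guaranteed share to $1$ for diffusions, but not in the presence of jumps.

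For one given process, approximation by bang-bang controls is classical, with errors that depend on bounds and Lipschitz constants of the data; see for example \cite{SBD}. We know of no earlier comparison, in the present problem, that is uniform over the processes. Worst-case comparisons of simple and optimal rules are familiar in pricing, and the integral which produces $1/e$ in Section \ref{s:one} is an analogue of the equal-revenue computation used there \cite{BS}.

{\bf Contents}. Section \ref{s:pol} defines the policies and their guarantees. Section \ref{s:ret} proves an inequality for $\nu$, from which Section \ref{s:low} derives the lower bounds. Section \ref{s:up} constructs the processes with jumps that give the upper bounds. Section \ref{s:dif} treats diffusions.

\section{Policies with finitely many de Finetti arcs, and the fraction of the optimum they guarantee}\label{s:pol}

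Fix $a\in\mathbb R$, $d_0>0$ and $K>0$. A \emph{policy} is a pair $(b,d)$, where $b\ge a$ and $d$ is a function on $[a,b]$ such that
$$d(a)=d_0,\qquad d\text{ and }\hd\text{ are nondecreasing},\qquad\int_a^bd(z)\md z\le K .$$
Its value is the objective of \cite[(20)]{AG}:
\begin{equation}\label{V}
V(b,d)=\frac{\exp\big(-\int_a^b\nu(z,\hd(z))\md z\big)}{\nu(b,\hd(b))} .
\end{equation}
The numerator is the discounted probability of reaching $b$ before $\tau_d$, and $1/\nu$ represents the dividends collected from $b$ onwards. Every policy satisfies $b-a\le K/d_0\le Nd_0$. Hence $V^*:=\sup V(b,d)$ is finite.

\begin{Def}
A policy has \emph{at most $n$ de Finetti arcs} if $d'$ is almost everywhere the indicator of a union of at most $n$ intervals. We write $V_n$ for the supremum of \eqref{V} over these policies. The infimum of $V_n/V^*$ over all processes satisfying Assumption \ref{A} is $c_n$, and its infimum over all diffusions is $c_n^\dif$.
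\end{Def}

Translating the process shows that $c_n$ and $c_n^\dif$ do not depend on $a$.

\begin{Exa}
A classic draw-down time has no de Finetti arc, and a ruin time has one. In the L\'evy setting of \cite{AG}, $V_1=V^*$.
\end{Exa}

We shall modify $d$ on intervals $[x,x']$ in two ways. Each keeps the values at $x$ and $x'$, and makes $d$ bang-bang on $[x,x']$, with at most one de Finetti arc there.
\begin{itemize}
\item \emph{Lowering} replaces $d(z)$ by $\max\{d(x),\,d(x')-(x'-z)\}$. The area does not increase. The ruin level stays at most $\hd(x')$, so $\log V$ decreases by at most
\begin{equation}\label{m}
m(x,x'):=\int_x^{x'}\big[\nu(z,\hd(x'))-\nu(z,\hd(z))\big]\md z .
\end{equation}
\item \emph{Raising} replaces $d(z)$ by $\min\{d(x'),\,d(x)+z-x\}$. The value does not decrease, and the area increases by at most $(d(x')-d(x))(x'-x)$.
\end{itemize}
Modifications on non-overlapping intervals have additive effects on $\log V$ and on the area.

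\section{A return inequality for processes without positive jumps}\label{s:ret}

A lower ruin level helps only if the process can climb back after a fall, and while climbing it must visit every intermediate level. This gives the one probabilistic input to our general lower bounds.

\begin{Lem}\label{l:ret}
For $y\le p<s\le z$,
\begin{equation}\label{ret}
\nu(z,p)-\nu(z,y)\le\nu(z,p)\,\sP(s,z;y).
\end{equation}
\end{Lem}

\begin{proof}
For $z'>z$,
$$\sP(z,z';y)-\sP(z,z';p)=E_z\big[e^{-qT_{z',+}};\,T_{p,-}<T_{z',+}<T_{y,-}\big].$$
On this event $X$ visits $s$ between $T_{p,-}$ and $T_{z',+}$, since it has no positive jumps. By the strong Markov property at the first such visit, the right side is at most
$$P_z(T_{p,-}<T_{z',+})\,\sP(s,z';y)\le\big(1-\sP(z,z';p)\big)\,\sP(s,z';y).$$
Divide by $z'-z$ and let $z'\downarrow z$.
\end{proof}

Integrating \eqref{ret} along a policy bounds the losses \eqref{m}.

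\begin{Lem}\label{l:int}
Let $(b,d)$ be a policy, and let $[s,t]\subset[a,b]$ satisfy $\hd(t)<s$. For $x\in[s,t]$ put
$$v(x)=1-\sP(s,x;\hd(x)),\qquad Q(x)=m(x,t).$$
Then $v$ is continuous and increasing, with values in $[0,1)$, and $Q$ is nonincreasing. Moreover:

A) For $s\le x\le x'\le t$, we have $e^{-m(x,x')}\ge1-(v(x')-v(x))$.

B) Let $s=x_0<\dots<x_k\le t$, and let $M(u)$ be the sum of the $m(x_{i-1},x_i)$ over those $i\ge1$ with $Q(x_i)>u$. Then
\begin{equation}\label{orl}
\int_0^\infty e^u\big(e^{M(u)}-1\big)\md u\le1 .
\end{equation}
\end{Lem}

\begin{proof}
The properties of $v$ and $Q$ follow from the continuity, positivity and monotonicity of $\nu$. Fix $x$, and for $z\in[x,t]$ put
$$\psi(z)=(1-v(x))\exp\Big(-\int_x^z\nu(\zeta,\hd(\zeta))\md\zeta\Big).$$
Since $\sP(s,x;\hd(z))\le1-v(x)$, we have
\begin{equation}\label{psi}
1-v(z)\le\psi(z)e^{-m(x,z)}\le\psi(z).
\end{equation}
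Apply \eqref{ret} with $p=\hd(t)$ and $y=\hd(z)$. Its left side is $-Q'(z)$, so
$$-Q'\le\big(-Q'+\nu(z,\hd(z))\big)\psi=-Q'\psi-\psi' .$$
This says that $(1-\psi)e^{Q}$ is nondecreasing. Comparing its values at $x$ and $x'$, and using \eqref{psi}, we find
\begin{equation}\label{step}
v(x)\,e^{Q(x)-Q(x')}+(1-v(x'))\,e^{m(x,x')}\le1 .
\end{equation}
Assertion A) follows, because $Q(x)-Q(x')\ge m(x,x')$.

For B), write $v_i=v(x_i)$, $Q_i=Q(x_i)$ and $R_i=\exp\sum_{l=1}^im(x_{l-1},x_l)$. Multiplying \eqref{step} for $(x_{i-1},x_i)$ by $R_{i-1}e^{Q_i}$ gives
$$e^{Q_i}(R_i-R_{i-1})\le v_iR_ie^{Q_i}-v_{i-1}R_{i-1}e^{Q_{i-1}} .$$
Now $v_0=0$, and $v_ke^{Q_k}\le1$ by \eqref{step} for $(x_k,t)$. Hence the left sides sum to at most $R_k$, that is,
$$\sum_{i=1}^k(e^{Q_i}-1)(R_i-R_{i-1})\le1 .$$
Since $Q_i$ is nonincreasing, $e^{M(u)}-1=\sum_{i:Q_i>u}(R_i-R_{i-1})$. The displayed sum is therefore the integral in \eqref{orl}.
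\end{proof}

\section{Lower bounds which do not depend on the Markov process}\label{s:low}

Fix a policy $(b,d)$. If $d$ is constant it has no de Finetti arc, and there is nothing to approximate. We assume therefore that $d$ is not constant, so that $0<b-a<Nd_0$.

\subsection{One arc per window}\label{s:one}
Cut $[a,b]$ into $N$ windows of equal length. For a window $[s,t]$ put $p=t-d_0$. Then $p<s$, and the ruin level of every policy is at most $p$ on the window. Define
$$G(d)=\int_s^t\big[\nu(z,p)-\nu(z,\hd(z))\big]\md z+\Gamma(d),$$
where $\Gamma(d)=\log\big(\nu(b,p)/\nu(b,\hd(b))\big)$ if $t=b$, and $\Gamma(d)=0$ otherwise. The integrand and $\Gamma$ are nonnegative. Up to a term independent of $d$, $\log V(b,d)$ is the sum of $G(d)$ over the windows. Put
$$g(x)=\int_s^x\big[\nu(z,p)-\nu(z,\hd(x))\big]\md z,\qquad g^*=\max\Big\{\max_{[s,t]}g,\ g(t)+\Gamma(d)\Big\}\ge0 .$$
Let $x^*$ be a point where $g^*$ is attained, with $x^*=t$ if it is attained by the second term. A policy $(b,\tilde d)$ with $\tilde d(x^*)=d(x^*)$ has ruin level at most $\hd(x^*)$ on $[s,x^*]$. Consequently
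\begin{equation}\label{G1}
G(\tilde d)\ge g^* .
\end{equation}

To bound $G(d)$, let $\Sigma(x)=\int_s^x\nu(z,p)\md z$. Then
$$\sP(s,z;\hd(z))=e^{g(z)-\Sigma(z)}\le\min\big(1,e^{g^*-\Sigma(z)}\big).$$
By \eqref{ret}, the integral in $G(d)$ is at most $\int_0^{\Sigma(t)}\min(1,e^{g^*-u})\md u$. If $t=b$, then \eqref{ret} at $z=b$ reads $1-e^{-\Gamma(d)}\le e^{g(b)-\Sigma(b)}$. Since $g(b)+\Gamma(d)\le g^*$, this yields
$$\Gamma(d)\le\log\big(1+e^{g^*-\Sigma(b)}\big)=\int_{\Sigma(b)}^\infty\frac{\mathrm du}{1+e^{u-g^*}}\le\int_{\Sigma(b)}^\infty\min(1,e^{g^*-u})\md u .$$
In every window, therefore,
\begin{equation}\label{G2}
G(d)\le\int_0^\infty\min(1,e^{g^*-u})\md u=g^*+1 .
\end{equation}

Let $x_1^*\le\dots\le x_N^*$ be the points chosen in the $N$ windows. Lower $d$ on each of $[a,x_1^*],\dots,[x_{N-1}^*,x_N^*]$, and keep it constant after $x_N^*$. The result $\tilde d\le d$ has at most $N$ de Finetti arcs. By \eqref{G1} and \eqref{G2},
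\begin{equation}\label{eN}
V(b,\tilde d)\ge e^{-N}V(b,d).
\end{equation}

\subsection{Trading area between windows}
With more arcs, the factor $e^{-N}$ can be replaced by about $1/(eN)$. We shall give up value at one well chosen place, and spend the area saved there on raising $d$ in many other places. Let $N\ge2$ and $k\ge2$, and put
$$h=\frac{d_0}{2(N+1)},\qquad\Lambda=\frac{N\log N}{N-1} .$$

\emph{Step 1: windows and cells.} This time cut $[a,b]$ into $N+1$ equal windows. Each window $[s,t]$ has length at most $d_0-2h$, so $\hd(t)+h<s$. Call it \emph{inner} if $\hd(t)+h\le\hd(b)$. The inner windows come first, and there are at most $N$ of them.

For an inner window choose $t'\in(t,b]$ with $\hd(t')=\hd(t)+h$. Lemma \ref{l:int} applies to $[s,t']$, with $Q(x)=m(x,t')$. Merge the remaining windows into one final window $[s,b]$. It satisfies $\hd(b)<s$, so Lemma \ref{l:int} applies to it as well.

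Cut each inner window, and the final window, into $k$ \emph{cells} over which its function $v$ has equal increments. By Lemma \ref{l:int} A), every cell has
\begin{equation}\label{cell}
m\le-\log(1-1/k)\le\frac1{k-1} .
\end{equation}

\emph{Step 2: a threshold.} Let $M_1,\dots,M_N$ be the functions of Lemma \ref{l:int} B) for the cells of the inner windows, completed by zero functions if necessary. We claim that some $u\in[0,\Lambda]$ satisfies
\begin{equation}\label{thr}
u+\sum_{w=1}^NM_w(u)\le\Lambda .
\end{equation}
Otherwise, averaging \eqref{orl} over $w$ and using Jensen's inequality would give
$$1>\int_0^\Lambda e^u\big(e^{(\Lambda-u)/N}-1\big)\md u=Ne^{\Lambda/N}-e^\Lambda+1=1,$$
where both equalities use $e^{\Lambda(1-1/N)}=N$. Fix $u$ as in \eqref{thr}.

Call a cell \emph{cheap} if it lies in an inner window and $Q\le u$ at its left end. In the $w$-th inner window, all but at most one of the other cells are counted in $M_w(u)$. By \eqref{cell} and \eqref{thr}, the sum of $m$ over all cells which are not cheap, including those of the final window, is at most
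\begin{equation}\label{dear}
\Lambda-u+\frac{N+k}{k-1} .
\end{equation}

\emph{Step 3: the trade.} If no cell is cheap, lower $d$ on every cell. Otherwise, choose a cheap cell $[x,x']$ with the largest increment $\delta=d(x')-d(x)$, and let $t'$ be the point attached to its window. Lower $d$ on the whole of $[x,t']$. This decreases $\log V$ by at most $Q(x)\le u$.

It also saves an area of at least $\delta h$. Indeed, $d$ lies above the function obtained by lowering on $[x,x']$ and on $[x',t']$ separately. That function exceeds the one obtained by lowering on $[x,t']$ by a parallelogram of height $\delta$ and base $\hd(t')-\hd(x')\ge h$.

The rest of $[a,b]$ consists of whole cells and at most one right-hand part of a cell. We treat this part like its cell, since its loss $m$ and its increment are no larger. Lower $d$ on the cells which are not cheap. Cut each cheap cell into $2N(N+1)$ pieces with equal increments of $d$, and raise $d$ on each piece. The added area is at most
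$$\frac{\delta(b-a)}{2N(N+1)}\le\delta h ,$$
so the area constraint still holds.

In both cases the new policy has at most $2kN(N+1)^2$ de Finetti arcs. By \eqref{dear}, $\log V$ has decreased by at most $\Lambda+1+(N+1)/(k-1)$. Together with \eqref{eN}, this establishes our first result.

\begin{Thm}\label{t:low}
Let $X$ satisfy Assumption \ref{A}, fix $d(a)=d_0$, and let $N=\lceil K/d_0^2\rceil$.
\begin{enumerate}
\item $V_N\ge e^{-N}V^*$.
\item If $N\ge2$, $k\ge2$ and $n\ge2kN(N+1)^2$, then
$$V_n\ge\frac{e^{-(N+1)/(k-1)}}{e\,N^{N/(N-1)}}\,V^* .$$
\end{enumerate}
\end{Thm}

\section{Upper bounds: risk processes with level dependent premiums and claims}\label{s:up}

The examples of this section apply to all piecewise affine policies with a bounded number of break points, whatever their slopes. A policy with at most $n$ de Finetti arcs is piecewise affine with at most $2n$ break points.

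\subsection{Checkpoints which no simple policy can afford}\label{s:check}
Fix an integer $k\ge1$. Since $N-1<K/d_0^2$, we may choose $\gamma\in(0,d_0/2)$ with $(N-1)(d_0+\gamma)+\gamma<K/d_0$. Put $H_0=0$, and for $w=1,\dots,N$ choose successively
\begin{equation}\label{L}
L_w>\max\big\{1+2/\gamma,\ 2H_{w-1}(1+K/d_0)+2Nk+4\big\},\qquad H_w=H_{w-1}+L_w^k .
\end{equation}
Set
$$z_w=-(N-w)(d_0+\gamma),\qquad x_{w,i}=z_w-\sum_{l=i}^kL_w^{-l}\quad(1\le i\le k+1).$$
A \emph{checkpoint} is a pair consisting of a position and a height. The $w$-th \emph{cluster} consists of
\begin{itemize}
\item the $k$ \emph{minor} checkpoints $(x_{w,i},\,H_{w-1}+L_w^i)$, $1\le i\le k$;
\item if $w<N$, the \emph{major} checkpoint $(z_w,H_w)$.
\end{itemize}
Its positions lie in $[z_w-\gamma/2,z_w]$. We list all the checkpoints as $(x_j,h_j)$, and note that every $x_j$ is negative. Let
$$\xi^*(x)=\max\{h_j:x_j\le x\}\quad(\max\emptyset=0),\qquad A=\int_{-\infty}^0\xi^*(x)\md x .$$

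All these data stay fixed while a parameter $\eta$ tends to $0$. Since the process may be translated, we take the starting point to be
$$a=-\frac{K-\eta(A+1)}{d_0}.$$
For small $\eta$ it lies to the left of all checkpoints, at a distance bounded away from $0$. Call a policy \emph{long} if $b\ge0$. The area constraint now reads
\begin{equation}\label{budget}
d_0b+\int_a^b(d(z)-d_0)\md z\le\eta(A+1).
\end{equation}
The integral is at least $(d(b)-d_0)^2/2$. Hence
\begin{equation}\label{unif}
b=o(1)\quad\text{and}\quad d=d_0+o(1),\qquad\text{uniformly over long policies.}
\end{equation}
A long policy \emph{meets} the checkpoint $j$ if $d(x_j)\ge d_0+\eta h_j$, and \emph{misses} it otherwise.

It is possible to meet all the checkpoints with a small margin. Put $Z_j=[x_j-\eta^2,x_j]$, $b^\circ=\eta^2$ and
$$d^\circ(z)=d_0+\max_j\big(\eta h_j+2\eta^2-(x_j-\eta^2-z)_+\big)_+ .$$
For this pair the left side of \eqref{budget} is $\eta A+O(\eta^2)$. Thus $(b^\circ,d^\circ)$ is a long policy for small $\eta$, and
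\begin{equation}\label{ref}
\hd^\circ\le x_j-d_0-\eta h_j-2\eta^2\quad\text{on }Z_j .
\end{equation}

\begin{Lem}\label{l:check}
Consider a long policy which is piecewise affine with at most $\ell$ break points. Let $w_0$ be the index of the last major checkpoint it misses, with $w_0=0$ if it misses none. Then it meets at most $\ell+N$ of the minor checkpoints of the clusters $w>w_0$.
\end{Lem}

\begin{proof}
Put $\xi=(d-d_0)/\eta$ and $J_{w,i}=[x_{w,i},x_{w,i+1})$, an interval of length $L_w^{-i}$. The function $\xi$ is nonnegative, and $\xi\ge H_w$ on $[z_w,0]$ for $w_0<w<N$. Hence
$$(\xi^*-\xi)_+\le H_{w_0}+\sum_{w=1}^N\sum_{i=1}^kL_w^i\mathbf 1_{J_{w,i}}\quad\text{on }[a,0).$$
By \eqref{budget}, $\int_a^0(\xi-\xi^*)\le1$. Therefore
\begin{equation}\label{exc}
\int_a^0(\xi-\xi^*)_+\le H_{w_0}K/d_0+Nk+1 .
\end{equation}
Let $w>w_0$ and $1\le i<k$. Suppose that the checkpoint at $x_{w,i+1}$ is met and that $\xi$ is affine on $J_{w,i}$. Then $\int_{J_{w,i}}\xi\ge L_w/2$, whereas $\int_{J_{w,i}}\xi^*\le H_{w-1}+1$. By \eqref{L}, this contradicts \eqref{exc}.

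So each minor checkpoint met in these clusters is either the first of its cluster, or has a break point in the open gap just before it.
\end{proof}

\subsection{The risk process}
Put $\zeta_w=w-\log w$, so that $\zeta_1=1$, $\zeta_w>1$ for $w\ge2$, and $\zeta_w\ge w/2$. We have
$$\zeta_{w+1}e^{-1/\zeta_{w+1}}\le\zeta_{w+1}-1+\frac1{2\zeta_{w+1}}\le\zeta_{w+1}-1+\frac1{w+1}\le\zeta_w .$$
With $\mu_w=1/\zeta_{w+1}$ for $w<N$, this says $\log\zeta_{w+1}\le\log\zeta_w+\mu_w$. Setting also $\mu_N=1$, we obtain
\begin{equation}\label{tele}
\log\zeta_{w_0+1}+\sum_{w>w_0}\mu_w\ge\log\zeta_N+1,\qquad0\le w_0<N .
\end{equation}

In the $w$-th cluster, give each minor checkpoint the weight $\omega_j=\mu_w/(k+1)$, and the major checkpoint, if any, the weight $\omega_j=1-\mu_w$. The weights in a cluster sum to less than $1$. Let $\rho_j$ be $1$ minus the total weight of the checkpoints preceding $j$ in its cluster, and let $\pi_j=\omega_j/\rho_j\in(0,1)$. Then $\rho_j$ is the product of the numbers $1-\pi_{j'}$ over those preceding checkpoints $j'$.

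The process $X$ is piecewise deterministic.
\begin{itemize}
\item Between claims it rises at a smooth nondecreasing premium rate $r(x)$, equal to $1/\eta$ for $x\le0$ and to $1/\eta^2$ for $x\ge\eta^2$.
\item Claims arrive at rate $r(x)\lambda(x)$. Here $\lambda\ge0$ is smooth and vanishes outside the $Z_j$, and $\int_{Z_j}\lambda=-\log(1-\pi_j)$. Thus each attempt to cross $Z_j$ triggers a claim with probability $\pi_j$.
\item A claim triggered in $Z_j$ has a smooth density supported in $[d_0+\eta h_j,\,d_0+\eta h_j+\eta^2]$.
\end{itemize}
Let $\phi(x,\cdot)$ be the density of the position just after a claim at $x$. Conditioning on the first claim gives $\sP(x,b;y)=W(x,y)/W(b,y)$, where $W(y,y)=1$ and
$$\partial_xW(x,y)=\Big(\frac q{r(x)}+\lambda(x)\Big)W(x,y)-\lambda(x)\int_y^xW(z,y)\phi(x,z)\md z .$$
This Volterra equation has smooth coefficients, and $W$ increases in $x$. So $\nu=\partial_xW/W$ is smooth, equals $q/r$ outside the $Z_j$, and satisfies
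\begin{equation}\label{nulow}
\nu(x,y)\ge\frac q{r(x)}+\lambda(x)\int_{-\infty}^y\phi(x,z)\md z .
\end{equation}
In particular, Assumption \ref{A} holds.

Consider the crossing of $Z_j$ under a constant ruin level $y=x_j-d_0+o(1)$. A claim in $Z_j$ sends $X$ to $x_j-d_0+o(1)$. This point lies to the left of the cluster of $j$ and to the right of all earlier clusters. On the way back, a claim at any preceding checkpoint of the cluster sends $X$ below $y$. So if the first claim is not fatal, $X$ returns to $x_j-\eta^2$ with probability $\rho_j$. Summing over the number of attempts gives
\begin{equation}\label{cross}
\sP(x_j-\eta^2,x_j;y)\le\frac{1-\pi_j}{1-\pi_j\rho_j}=\frac{1-\pi_j}{1-\omega_j} .
\end{equation}
Each attempt takes a time $O(\eta)$. Hence \eqref{cross} becomes an equality as $\eta\to0$, provided that no claim in $Z_j$ is fatal. This is the case when $y$ is the right side of \eqref{ref}. Therefore
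\begin{equation}\label{Vref}
V^*\ge V(b^\circ,d^\circ)\ge(1-o(1))\frac{\Pi}{q\eta^2},\qquad\Pi:=\prod_j\frac{1-\pi_j}{1-\omega_j},
\end{equation}
and $\Pi>0$ does not depend on $\eta$.

By \eqref{nulow}, a policy which is not long has value at most $1/(q\eta)=o(V^*)$. For a long policy, \eqref{unif} allows us to use \eqref{cross} with $y=\hd(x_j-\eta^2)$. If the policy misses $j$, then every claim in $Z_j$ exceeds $d$, and \eqref{nulow} gives $\nu(z,\hd(z))\ge\lambda(z)$ on $Z_j$. The contribution of $Z_j$ to \eqref{V} is then a factor of at most $1-\pi_j$. Consequently
\begin{equation}\label{Vlong}
V(b,d)\le\frac{\Pi}{q\eta^2}\prod_{j\text{ missed}}(1-\omega_j).
\end{equation}
If the policy is piecewise affine with at most $\ell$ break points, then Lemma \ref{l:check} and \eqref{tele} give
\begin{align*}
-\sum_{j\text{ missed}}\log(1-\omega_j)&\ge\log\zeta_{w_0+1}+\frac k{k+1}\sum_{w>w_0}\mu_w-\frac{\ell+N}{k+1}\\
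&\ge\log\zeta_N+1-\frac{\ell+2N}{k+1} .
\end{align*}
We compare \eqref{Vlong} with \eqref{Vref}, taking first $k$ large and then $\eta$ small, and arrive at the following.

\begin{Thm}\label{t:up}
For all $K,d_0,q>0$, every integer $\ell\ge0$ and every $\varepsilon>0$, there is a process satisfying Assumption \ref{A}, with $\nu$ infinitely differentiable, for which every piecewise affine policy with $d(a)=d_0$ and at most $\ell$ break points satisfies
$$V(b,d)\le\frac{1+\varepsilon}{e(N-\log N)}\,V^* .$$
\end{Thm}

\begin{Cor}
If $K\le d_0^2$, then $c_n=1/e$ for every $n\ge1$. For every $K$,
$$\frac1{e(N+3\log N)}\le\lim_{n\to\infty}c_n\le\frac1{e(N-\log N)} .$$
In particular, this limit is asymptotic to $d_0^2/(eK)$ as $K/d_0^2\to\infty$.
\end{Cor}

\begin{proof}
The sequence $c_n$ is nondecreasing. The upper bounds are Theorem \ref{t:up} with $\ell=2n$. For $N=1$ the lower bound is Theorem \ref{t:low} (1). For $N\ge2$, let $k\to\infty$ in Theorem \ref{t:low} (2). With $x=\log N/(N-1)\le\log2$, convexity gives
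$$N^{N/(N-1)}=Ne^x\le N(1+x/\log2)\le N+3\log N.\qedhere$$
\end{proof}

\section{The diffusion case: the same threshold, but a vanishing loss}\label{s:dif}

Both examples in this section are functions of Brownian motion, the class considered in \cite[Sec.~7]{AG}. Let $f$ be smooth, positive and constant near $\pm\infty$, let $F'=f$, and define $X$ by $F(X_t)=F(X_0)+\sqrt{2q}\,B_t$. Then
\begin{equation}\label{coth}
\sP(x,b;y)=\frac{\sinh(F(x)-F(y))}{\sinh(F(b)-F(y))},\qquad\nu(x,y)=f(x)\coth(F(x)-F(y)).
\end{equation}
In particular, $V(b,d)\le1/f(b)$.

\subsection{Fewer than $N$ arcs guarantee nothing}\label{s:thr}
Let $n<N$. For $\theta>0$ and $1\le j\le N$ put
$$s_j=a+\theta+(j-1)\big(d_0+(N+1)\theta\big).$$
Let $d^*$ start from $d_0$, with slope $1$ on the intervals $[s_j-\theta,s_j]$ and slope $0$ elsewhere. The intervals $[\hd^*(s_j),s_j]$ are disjoint. Define $b^*$ by $\int_a^{b^*}d^*=K$. As $\theta\to0$, we have $b^*\to a+K/d_0$ and $s_N\to a+(N-1)d_0$. Fix $\theta$ so small that $s_N<b^*$.

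Call a policy \emph{simple} if it is affine or has at most $n$ de Finetti arcs. In this subsection, a simple policy may start from any $d(a)>0$. We claim that for some $\kappa$ with $0<\kappa<\min(d_0,b^*-s_N)$, every simple policy satisfies
\begin{equation}\label{alt}
b<b^*-\kappa,\qquad\text{or}\qquad d(s_j)<d^*(s_j)-\kappa\ \text{ for some }j .
\end{equation}
If not, take counterexamples with $\kappa\to0$, and pass to a subsequence along which the initial values, and the slopes or the end points of the arcs, converge. The limit is a simple policy $(b^*,d)$ with $d(s_j)\ge d^*(s_j)$ for all $j$. Since $0\le d'\le1$, this implies $d\ge d^*$. The area constraint then forces $d=d^*$. But $d^*$ is not simple, which proves the claim.

Put $y_j=\hd^*(s_j)+\kappa$ and $U=\bigcup_j[y_j,s_j]$. For $\eta\in(0,1)$ choose $f$ such that
$$\eta^2\le f\le1,\qquad f\ge\eta\ \text{ on }(-\infty,b^*-\kappa],\qquad f=\eta\ \text{ on }U,\qquad f(b^*)=\eta^2,$$
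and such that $f\to1$ almost everywhere outside $U$ as $\eta\to0$.

Let $\Delta(z)=F(z)-F(\hd^*(z))$, so that $\nu(z,\hd^*(z))\le f(z)(1+1/\Delta(z))$. On $U$ we have $\Delta\ge\eta d_0$, and the rate is at most $1+1/d_0$. On the closure of $[a,b^*]\setminus U$, the Lebesgue measure of $[\hd^*(z),z]\setminus U$ is continuous and positive. There $\Delta$ is bounded away from $0$, uniformly for small $\eta$. It follows that
$$V^*\ge V(b^*,d^*)\ge C\eta^{-2},$$
with $C>0$ independent of $\eta$.

A simple policy with $b<b^*-\kappa$ has value at most $1/\eta$. By \eqref{alt}, any other simple policy has $\hd(s_j)>y_j$ for some $j$. Its value is at most
$$\eta^{-2}\,\sP(s_j,b^*-\kappa;y_j)=\eta^{-2}\frac{\sinh(\eta(s_j-y_j))}{\sinh(F(b^*-\kappa)-F(y_j))}=O(1/\eta).$$
Thus simple policies earn only a fraction $O(\eta)$ of $V^*$.

\subsection{The loss is at most of order $N^2/n$}
Let $X$ be any diffusion, $n\ge N$ and $k=\lfloor n/N\rfloor$. Take a policy with nonconstant $d$, and the $N$ windows of Section \ref{s:one}. On a window $[s,t]$, the function $\alpha(z)=S(z)-S(s)$ is nonnegative and increasing, while $\beta(z)=S(s)-S(\hd(z))$ is positive and nonincreasing. Hence $\vartheta=\arctan\sqrt{\alpha/\beta}$ is continuous and increasing, with values in $[0,\pi/2)$.

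Let $x_1<x_2$ lie in the window, and use subscripts for values at these points. In \eqref{m}, bound $\nu(z,\hd(z))$ below by $\nu(z,\hd(x_1))$. Then \eqref{nudif} and the Cauchy--Schwarz inequality give
$$e^{-m(x_1,x_2)}\ge\frac{(\alpha_1+\beta_2)(\alpha_2+\beta_1)}{(\alpha_1+\beta_1)(\alpha_2+\beta_2)}\ge\frac{(\sqrt{\alpha_1\alpha_2}+\sqrt{\beta_1\beta_2})^2}{(\alpha_1+\beta_1)(\alpha_2+\beta_2)}=\cos^2(\vartheta_2-\vartheta_1).$$
Cut each window into $k$ cells with equal increments of $\vartheta$, and lower $d$ on every cell. We obtain $c_n^\dif\ge\cos^{2Nk}(\pi/(2k))$. Since $k\ge n/(2N)$,
\begin{equation}\label{difup}
1-c_n^\dif\le Nk\sin^2\frac\pi{2k}\le\frac{\pi^2N^2}{2n} .
\end{equation}

\subsection{The order $\min(1,N^2/n)$ is attained}
Let $n\ge N$, and use the checkpoints of Section \ref{s:check} with $k=\lceil6n/N\rceil\le7n/N$. Now give the minor checkpoints the weight $\omega_j=1/k$, and the major ones the weight $\omega_j=1$. Put $Z_j^-=Z_j-d_0-\eta h_j-\eta^2$.

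On $(-\infty,0]$, let $f$ be $1/d_0$ plus smooth nonnegative bumps of mass $\omega_j$, one supported in each $Z_j$ and one in each $Z_j^-$. Let $f$ decrease to $\eta$ on $[0,\eta^2]$ and stay constant afterwards. As $\eta\to0$, the measure $f(x)\md x$ tends on $(-\infty,0]$ to $\mathrm dx/d_0$ plus atoms at the points $x_j$ and $x_j-d_0$. Modulo $d_0+\gamma$, the points $x_j$, $x_j-d_0$ and $x_j-2d_0$ lie in the disjoint intervals $[-\gamma/2,0]$, $[\gamma/2,\gamma]$ and $[3\gamma/2,2\gamma]$. So the atoms are distinct, and no $x_j-2d_0$ is an atom. Nor is $-d_0$, since no $x_j$ equals $0$.

For long policies and small $\eta$, we have $F(z)-F(\hd(z))\ge1/2$, and $\coth$ is bounded and Lipschitz on $[1/2,\infty)$. Hence $V(b^\circ,d^\circ)$ is of order $1/\eta$. Policies which are not long have value at most $d_0$, and may be ignored. We compare a long policy $(b,d)$ with $(b^\circ,d^\circ)$, using \eqref{coth}. By \eqref{unif}, the errors below are uniform in the policy.
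\begin{itemize}
\item Since $-d_0$ is not an atom and $f(b)\ge f(b^\circ)$, we have $\nu(b,\hd(b))\ge(1-o(1))\,\nu(b^\circ,\hd^\circ(b^\circ))$.
\item Outside the $Z_j$, the two integrals in \eqref{V} differ by $o(1)$. On the $Z_j^-$ this holds because $x_j-2d_0$ is not an atom. Elsewhere it holds by bounded convergence.
\item On $Z_j$, \eqref{ref} gives $F(\hd^\circ)=F(\min Z_j^-)+o(1)$, while $F(\hd)\ge F(\min Z_j^-)-o(1)$. If $j$ is missed, then $\hd\ge\max Z_j^-$ on $Z_j$, so $F(\hd)\ge F(\hd^\circ)+\omega_j$.
\end{itemize}
For $z\in Z_j$ we have $F(z)-F(\hd^\circ(z))\le5+o(1)$, because each cluster has total weight at most $2$. Since $\coth'=-\sinh^{-2}$, it follows that
$$\log\frac{V(b^\circ,d^\circ)}{V(b,d)}\ge\frac1{\sinh^26}\sum_{j\text{ missed}}\omega_j^2-o(1).$$
By Lemma \ref{l:check}, a long policy with at most $n$ de Finetti arcs misses either a major checkpoint, or at least $Nk-2n-N\ge3n$ minor ones. Therefore
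\begin{equation}\label{diflow}
-\log c_n^\dif\ge\frac1{\sinh^26}\min\Big(1,\frac{3N^2}{49n}\Big).
\end{equation}

We collect Section \ref{s:thr}, Theorem \ref{t:low} (1), \eqref{difup} and \eqref{diflow} in one statement.

\begin{Thm}\label{t:dif}
Fix $K,d_0,q>0$, and let $N=\lceil K/d_0^2\rceil$.
\begin{enumerate}
\item If $n<N$, then $c_n=c_n^\dif=0$. If $n\ge N$, then $c_n^\dif\ge c_n\ge e^{-N}$.
\item For every $\varepsilon>0$ there is a diffusion with smooth coefficients for which every affine policy, and in particular de Finetti's constant ruin level with any admissible barrier, has value at most $\varepsilon V^*$.
\item There is an absolute constant $C_0>0$ such that, for all $n\ge1$,
$$C_0\min\Big(1,\frac{N^2}n\Big)\le1-c_n^\dif\le\min\Big(1,\frac{\pi^2N^2}{2n}\Big).$$
\end{enumerate}
\end{Thm}

\begin{Rem}
The problem in \cite{AG} is considered both with $d(a)$ given and with only an upper bound on $d(a)$. In the second version, no finite number of arcs gives any guarantee, even for diffusions. Indeed, the simple policies of Section \ref{s:thr} may start from any positive regret, so it suffices to run that construction with an initial regret smaller than both the upper bound and $\sqrt{K/(n+1)}$. For the same reason, Theorem \ref{t:dif} (2) holds in both versions.
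\end{Rem}

\begin{Rem}
For $N\ge2$ we have not found the exact value of $c_n$ when $n\ge N$, nor that of its limit, which the Corollary determines up to a factor $1+O(\log N/N)$. The best constants in Theorem \ref{t:dif} (3) also remain open.
\end{Rem}

\end{document}
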